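# Escape Can Be Slow: Lower Bounds on Trajectories for XOR and Other Networks without Regional Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamey showed that a non-ascending trajectory leads from every finite weight configuration of the XOR network with two hidden nodes to a solution. We determine limits on making results of this kind quantitative. For that network, we give starting points with weights at most $R$ from which $\Theta(e^{R/4})$ straight segments are necessary and sufficient to pass below a plateau without exceeding the starting error. With a third hidden node, three segments always suffice.

We then construct sparse logistic networks with two hidden layers, short-cut connections, $O(k)$ linear outputs and $O(k)$ weights, trained by squared error on 38 patterns. They have no regional local minima, and they have exact solutions with weights bounded independently of $k$. Nevertheless, from an open set of equally small starting points, every non-ascending trajectory to a solution meets a weight larger than a tower of $k$ exponentials. If polygonal, it has at least that many segments. Both bounds persist when the error may rise to one hundred times its starting value. For trajectories allowed to rise in this way, we prove doubly exponential upper bounds for networks with one hidden layer, linear outputs and integer data.

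**Keywords:** Feedforward nets, Error surface, Regional minimum, Line search, Lower bound, XOR

## 1 Introduction

A proof that an error surface has no local minima is usually read as good news for training. Hamey (1998) gave such a proof for the XOR network with two hidden nodes, taking a local minimum to be a region that no non-ascending trajectory can leave. His method finds escape trajectories at infinite weights and converts them to finite ones by an approximation lemma. He suggested that entrapment of this milder kind is easier to overcome, and that methods based on line searches might cross the plateaus involved.

The approximation lemma does not say how large the finite weights must be, or how often the trajectory must change direction. The present paper addresses both questions.

Firstly, we show that the XOR theorem admits no uniform bound on the number of straight steps. There are starting points with weights at most $R$ from which the least number of steps needed to pass below a plateau, without exceeding the starting error, has order exactly $e^{R/4}$. The bound holds however the directions and step lengths are chosen, and for each of the three output and cost combinations that Hamey considered, with targets strictly between 0 and 1.

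Secondly, we show that in larger networks the absence of regional local minima implies no elementary bound at all, that is, no bound by a fixed number of iterated exponentials of the network size. This applies both to the number of steps and to the weights met on the way. Our examples have two hidden layers, sparse and short-cut connections, and many linear outputs. Their starting points and solutions have small weights, so the whole difficulty lies in travelling from one to the other.

Thirdly, we show that the second hidden layer is needed. With one hidden layer, linear outputs and integer data, a trajectory below a given error level can be replaced by one whose weights and number of steps are at most doubly exponential in the size of the problem, provided that its end points lie a fixed margin below that level.

Section 2 fixes the notation, and section 3 reviews related results. Section 4 defines two measures of the cost of a trajectory. Section 5 treats XOR, and section 6 treats larger networks. The consequences for training algorithms are considered in section 7.

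## 2 Notation

All hidden nodes use $f(x)=1/(1+e^{-x})$. Every hidden and output node has a bias, and every weight is trainable. We write $\|\mathbf w\|$ for the largest absolute value of a weight or bias, and $|\cdot|$ for the Euclidean norm. The tower function is defined by $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=e^{\operatorname{tow}(k)}$.

For XOR we follow Lisboa and Perantonis (1991). The patterns are $I^1=(1,1)$, $I^2=(1,0)$, $I^3=(0,1)$ and $I^4=(0,0)$. Their targets are $\delta,\,1-\delta,\,1-\delta,\,\delta$, where $0<\delta<\frac12$. The network computes

$$x_j^\alpha=\theta_j+u_{1j}I_1^\alpha+u_{2j}I_2^\alpha,\qquad y_j^\alpha=f(x_j^\alpha),\qquad z^\alpha=\phi+\sum_j v_jy_j^\alpha .$$

Its error is

$$g=\ell(-z^1)+\ell(z^2)+\ell(z^3)+\ell(-z^4). \tag{1}$$

Here $\ell$ is any one of the following:

- $\frac12(f(z)-1+\delta)^2$, for a logistic output with squared error;
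- $-(1-\delta)\ln f(z)-\delta\ln f(-z)$, for a logistic output with cross-entropy;
- $\frac12(z-\frac12+\delta)^2$, for a linear output with squared error.

In each case $\ell$ is smooth, and there is a number $\zeta>0$ such that $\ell'<0$ below $\zeta$ and $\ell'>0$ above $\zeta$. Also $\ell''(0)>0$ and $\ell''(\zeta)>0$. No other property of $\ell$ is used.

The networks of section 6 have linear outputs. Their error is $E=\frac12\sum(\text{output}-\text{target})^2$, summed over patterns and output nodes.

## 3 Previous Work

Lisboa and Perantonis (1991) classified the stationary points of the XOR network. Sprinkhuizen-Kuyper and Boers (1999) studied its minima at infinite weights. Hamey (1998) introduced regional minima and showed that this network has none that is suboptimal. We study the neighbourhood of the stationary points he calls class (b), where two patterns are learnt and the other two are confused. Our proofs do not depend on his theorem.

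For wide networks, Poston, Lee, Choie, and Kwon (1991) used the rank of the matrix of hidden outputs to argue against local minima. Venturi, Bandeira, and Bruna (2018) and Nguyen (2019) give rigorous results in terms of spurious valleys, a notion close to Hamey's. With one wide hidden layer, the resulting trajectories consist of a few straight segments, as recalled in section 4.

The closest lower bound known to us is due to Jarre (2013). He considered Nesterov's Chebyshev–Rosenbrock polynomial, whose only stationary point is its global minimum, and showed that piecewise linear descent from a certain point takes exponentially many segments in the dimension. We take from that example the idea of counting segments, and the idea of a chain of squared terms in which each variable must follow its predecessor. Our functions are neural network error surfaces, and the bound in section 6 is a tower in place of an exponential.

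The use of output nodes to impose equations, with unwanted patterns ignored, comes from Abrahamsen, Kleist, and Miltzow (2021). Hankala, Hannula, Kontinen, and Virtema (2023) encode equations involving the exponential function in sigmoid networks, in a model that permits linear hidden nodes and fixed weights. Those reductions concern the existence of a solution and do not exclude local minima. Our construction must control the error surface at every point, including points where the equations are badly violated.

Furman, Wäldchen, Bei, and Hodgkinson (2026) show that benign landscapes can coexist with hard learning problems in tree tensor networks. The obstruction found here is geometric, and applies even to an algorithm that knows the whole error surface.

## 4 Definition of the Cost of a Trajectory

**Definitions.** A *trajectory* is a continuous, piecewise differentiable map from a closed bounded interval to weight space. It is *non-ascending* if the error never increases along it. Following Hamey, we say that a network has *no regional local minima* if, from every point, non-ascending trajectories attain errors arbitrarily close to the infimum.

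**Definitions.** The *reach* of a trajectory is the maximum of $\|\mathbf w\|$ on it. A trajectory is *polygonal* if it consists of finitely many straight segments.

**Remark.** Suppose that an algorithm proceeds by line searches, and that no step crosses a point whose error exceeds the initial error. Its iterates are then the vertices of a polygonal trajectory that stays at or below the initial error. A lower bound on the number of segments of such trajectories therefore bounds the number of iterations, for every rule of choosing directions.

**Remark.** With three or more hidden nodes, XOR can be solved from any point by three non-ascending segments. This is the usual rank argument.

The constant vector and the possible hidden output vectors span $\mathbb R^4$, as the nodes $f(I_1)$, $f(I_2)$ and $f(I_1+I_2)$ show. Select a maximal set of the present hidden nodes that is linearly independent together with the constant. The first segment moves the output weights of the other nodes to zero while keeping every $z^\alpha$ fixed. The second moves the input weights of those nodes so as to complete a basis. The third moves the output weights linearly to a solution. Each $z^\alpha$ then moves monotonically to its optimal value, so the error does not increase.

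## 5 The XOR Error Surface

We now take two hidden nodes. In this section, $c$ and $C$ denote positive constants that depend only on $\ell$ and may change from line to line. We write $X\asymp Y$ for $cY\le X\le CY$.

Make a linear change of coordinates to $\phi$, $u_{11}$, $u_{12}$ and

$$\mathbf p=(v_1,v_2,x_1^3,x_2^3,x_1^4,x_2^4).$$

Then $x_j^1=x_j^3+u_{1j}$ and $x_j^2=x_j^4+u_{1j}$. Define

$$F(\mathbf p)=(F_3,F_4)=\bigl(v_1y_1^3+v_2y_2^3-\zeta,\ \ v_1y_1^4+v_2y_2^4+\zeta\bigr).$$

The plateau of interest is given by $F=0$, $\phi=0$ and $u_{11}=u_{12}=-\infty$. Its error is $g_0=2\ell(0)+2\ell(\zeta)$, which exceeds the global minimum $4\ell(\zeta)$.

Let $\mathbf p_0$ be the point with

$$v_2=-v_1=2\zeta,\qquad y_2^3=y_1^4=\tfrac34,\qquad y_1^3=y_2^4=\tfrac14 ,$$

so that $F(\mathbf p_0)=0$. The starting point $\mathbf w_R$ has $\mathbf p=\mathbf p_0$, $\phi=0$ and $u_{11}=u_{12}=-R$. For large $R$, we have $\|\mathbf w_R\|=R$.

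The first lemma shows that low error confines a trajectory to a thin tube about the plateau. The second shows that this tube contains only short segments. Put $\omega=e^{u_{11}}+e^{u_{12}}$ and

$$U_r=\{\,|\mathbf p-\mathbf p_0|\le r,\ \ |\phi|\le r,\ \ \omega\le r\,\}.$$

**Lemma 1** *(Confinement Lemma).* For sufficiently small $r$, we have $g-g_0\asymp\phi^2+|F(\mathbf p)|^2+\omega$ on $U_r$.

*Proof.* Put $d=z^1-z^2$ and $m=(z^1+z^2)/2$. Then

$$d=\sum_j v_j\bigl(f(x_j^3+u_{1j})-f(x_j^4+u_{1j})\bigr).$$

Near $\mathbf p_0$, the numbers $v_j$ and $x_j^3-x_j^4$ have the same sign and are bounded away from zero. Since $f'(x)\asymp e^x$ for $x\le0$, it follows that $d\asymp\omega$. Also $|m-\phi|\le C\omega$.

The first two terms of (1) are $\ell(-m-d/2)+\ell(m-d/2)$. Near zero, $\ell'<0$ and $\ell''>0$. Their excess over $2\ell(0)$ is therefore comparable to $m^2+d$, and hence to $\phi^2+\omega$.

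The last two terms are $\ell(\zeta+\phi+F_3)+\ell(\zeta-\phi-F_4)$. Their excess over $2\ell(\zeta)$ is comparable to $(\phi+F_3)^2+(\phi+F_4)^2$. Adding the two estimates gives the result. □

**Lemma 2** *(Curvature Lemma).* For sufficiently small $r$, every segment in the ball $|\mathbf p-\mathbf p_0|\le r$ on which $|F|\le\varepsilon$ has length at most $C\sqrt\varepsilon$.

*Proof.* Consider a line through $\mathbf p_0$ traversed at unit speed, and let primes denote derivatives along it at $\mathbf p_0$. We first show that $F'$ and $F''$ cannot both vanish. Write

$$\kappa_j=v_j'/v_j,\qquad (h_1,h_2,h_3,h_4)=\bigl((y_2^3)',\,(y_1^3)',\,(y_1^4)',\,(y_2^4)'\bigr),$$

and put $X=h_1-h_2$ and $Y=h_3-h_4$. The equation $F'=0$ says that $3\kappa_2-\kappa_1=-4X$ and $3\kappa_1-\kappa_2=-4Y$. Thus

$$2\kappa_2=-(3X+Y),\qquad 2\kappa_1=-(X+3Y). \tag{2}$$

Along a line, each hidden output satisfies $y''=\frac{1-2y}{y(1-y)}(y')^2$. The coefficient is $\frac83$ at $y=\frac14$ and $-\frac83$ at $y=\frac34$. Using (2), we obtain

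$$\begin{aligned}
\frac{(F_3-F_4)''}{2\zeta}&=2\kappa_2(h_1-h_4)+2\kappa_1(h_3-h_2)-\tfrac83\sum h_i^2\\
&=-2(X+Y)^2-(h_1-h_3)^2+(h_2-h_4)^2-\tfrac83\sum h_i^2\\
&\le-\tfrac23\sum h_i^2 .
\end{aligned}$$

If $F''=0$ as well, then every $h_i$ vanishes, and so does every $\kappa_j$ by (2). This contradicts unit speed.

By compactness, $|F'|+|F''|\ge c$ in every unit direction at every point of a ball about $\mathbf p_0$. Take a segment in this ball of half-length $a\le r\le1$, on which $|F|\le\varepsilon$. Taylor expansion at its midpoint gives

$$a|F'|\le\varepsilon+Ca^3,\qquad a^2|F''|\le4\varepsilon+Ca^3 .$$

Hence $ca^2\le5\varepsilon+Ca^3$. When $r$ is small enough, the cubic term is at most half the left side. □

**Theorem 1.** For the XOR network with two hidden nodes, consider the polygonal trajectories that start at $\mathbf w_R$, satisfy $g\le g(\mathbf w_R)$ throughout, and end with $g<g_0$. For all sufficiently large $R$, the least number of segments in such a trajectory lies between $ce^{R/4}$ and $Ce^{R/4}$. In particular, every non-ascending polygonal trajectory from $\mathbf w_R$ to a solution has at least $ce^{R/4}$ segments.

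*Proof.* Fix $r$ small enough for both lemmas. Lemma 1 gives $g(\mathbf w_R)-g_0\asymp e^{-R}$.

*Lower bound.* Since $g>g_0$ on $U_r$, the trajectory must meet the boundary of $U_r$. Until it first does so, lemma 1 gives

$$\phi^2+|F|^2+\omega\le Ce^{-R}.$$

For large $R$, the first boundary point therefore has $|\mathbf p-\mathbf p_0|=r$. By lemma 2, each segment of this initial part moves $\mathbf p$ by at most $Ce^{-R/4}$. At least $ce^{R/4}$ segments are needed.

*Upper bound.* We follow a variant of Hamey's escape route for class (b), in three stages.

(i) Lower $u_{11}=u_{12}=u$ from $-R$ to $-2R$. On this segment

$$z^1=-z^2=2\zeta\bigl(f(u+\ln3)-f(u-\ln3)\bigr)$$

is positive and decreasing. Hence $g=2\ell(-z^1)+2\ell(\zeta)$ decreases.

(ii) Consider the curve on which $y_1^3$ rises from $\frac14$ to $\frac9{10}$, while $y_2^3$, $y_1^4$ and $y_2^4$ are fixed and

$$v_1=-\frac{16\zeta}{9-4y_1^3},\qquad v_2=-4\zeta-3v_1 .$$

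This is a fixed smooth curve in $\{F=0\}$. Follow an inscribed polygon with $n$ equal parameter steps, on which $|F|\le Cn^{-2}$. Here $z^1$ and $z^2$ are $O(e^{-2R})$, so

$$g-g_0\le C(n^{-4}+e^{-2R}).$$

This is at most $g(\mathbf w_R)-g_0$ when $n$ is a sufficiently large constant multiple of $e^{R/4}$.

(iii) Raise $u_{11}$ from $-2R$ to $-R$. Since $e^{x_1^3}=9$, $e^{x_1^4}=3$ and $v_1<0$, we have

$$g-g_0=\ell'(0)(z^2-z^1)+O(e^{-2R})=-6\,|v_1\ell'(0)|\,e^{u_{11}}+O(e^{-2R}).$$

For large $R$, this is below $g(\mathbf w_R)-g_0$ throughout the segment and negative at its end. □

The escape just constructed has reach $2R$. Its cost comes from the curvature of the plateau, and no very large weights are involved. We next show that both measures of cost can be far greater in other networks.

## 6 Escapes of Non-Elementary Cost

The construction uses two kinds of hidden node. A ratio node stores a positive number, and a window node produces a number exponentially larger. Output nodes called comparators ask each stored number to follow those before it. This ordering will exclude regional local minima.

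At the head of the chain is a number that must move from $1/20$ to $20$. At either value, the rest of the chain can stay small. At the intermediate value 1, low error forces the chain to grow as a tower.

### 6.1 Ratio Nodes and Window Nodes

A *ratio node* has a single input $J\in\{-1,0,1\}$ and output $a(J)=f(\theta+uJ)$. Its *differences* are

$$a^-=a(0)-a(-1),\qquad a^+=a(1)-a(0).$$

The node is *active* if $u\ne0$. In that case, put $s=a^+/a^->0$.

**Lemma 3** *(Ratio Lemma).* On each of the half-planes $u>0$ and $u<0$, the following hold.

(i) The weights $(\theta,u)$ can be replaced by analytic coordinates $(s,\xi)$ ranging over all of $(0,\infty)\times(0,1)$.

(ii) The function $\ln|a^-|$ is concave in $(\theta,u)$.

(iii) $|a^-|<1/s$.

*Proof.* We use the identity

$$f(x)-f(y)=\frac{\sinh((x-y)/2)}{2\cosh(x/2)\cosh(y/2)}. \tag{3}$$

With $P=\tanh(\theta/2)$ and $Q=\tanh(u/2)$, it gives $s=(1-PQ)/(1+PQ)$. Put

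$$\tau=\frac{1-s}{1+s}=PQ,\qquad \xi=\frac{Q^2-\tau^2}{1-\tau^2}.$$

The inverse map is $Q=\pm\sqrt{\tau^2+\xi(1-\tau^2)}$ and $P=\tau/Q$, which proves (i).

By (3),

$$\ln|a^-|=\ln|\sinh(u/2)|-\ln\cosh(\theta/2)-\ln\cosh((\theta-u)/2)-\ln2 .$$

This is a sum of concave functions, which proves (ii). Part (iii) follows from $|a^+|<1$. □

A *window node* receives the output of one ratio node $a$ and an input $K\in\{0,1\}$. With its own weights $\theta,w,u$, it computes $f(\theta+w\,a(J)+uK)$. Put $x_J=\theta+u/2+w\,a(J)$. By (3), raising $K$ from 0 to 1 at a fixed $J$ changes its output by

$$\frac{\sinh(u/2)}{\cosh x_J+\cosh(u/2)}. \tag{4}$$

Its *differences* $b^-,b^0,b^+$ are the values of (4) at $J=-1,0,1$. The node is *active* if $u\ne0$. In that case, put

$$\rho=b^-/b^0>0,\qquad \sigma=b^0/b^+>0 .$$

**Lemma 4** *(Window Lemma).* Suppose that a window node and its ratio node are both active.

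(i) The weights of the window node can be replaced by analytic coordinates $(u,x_{-1},x_0)$. The quotient $\rho$ depends only on these coordinates, and can be moved monotonically to any positive value with $u$ fixed.

(ii) $\sigma\ge\rho^{\,s}$, where $s$ belongs to the ratio node.

*Proof.* The weights are recovered from $w=(x_0-x_{-1})/a^-$ and $\theta=x_0-u/2-w\,a(0)$. By (4),

$$\rho=\frac{\cosh x_0+\cosh(u/2)}{\cosh x_{-1}+\cosh(u/2)} .$$

Increasing $|x_0|$ raises $\rho$ without bound, and increasing $|x_{-1}|$ lowers it towards zero. This proves (i).

Let $H(x)=\ln(\cosh x+\cosh(u/2))$. Its second derivative has numerator $1+\cosh(u/2)\cosh x>0$, so $H$ is convex. Put $\lambda=x_0-x_{-1}$, so that $x_1=x_0+s\lambda$. Convexity of $t\mapsto H(x_0+t\lambda)$ gives

$$\ln\sigma=H(x_1)-H(x_0)\ge s\bigl(H(x_0)-H(x_{-1})\bigr)=s\ln\rho .\qquad□$$

### 6.2 Comparators

A *view* of a hidden node is an ordered pair $(n,d)$ of its differences. If the node is active, the quotient $r=n/d$ is positive. We name the views $(a^+,a^-)$, $(a^-,a^+)$, $(b^-,b^0)$ and $(b^0,b^+)$ by their quotients $s$, $1/s$, $\rho$ and $\sigma$.

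A *comparator* is a linear output node with at most three hidden parents, which depend on disjoint sets of inputs. One parent is the *subject*. It has a chosen view $(n,d)$, with quotient $r$, and an outgoing weight $v$. The others are *references*, with views $(n_j,d_j)$, quotients $r_j$ and weights $v_j$. The comparator also has constants $T>0$, $T_j>0$ and $T_*\ge0$, where $T_*>0$ if there are no references.

A *probe* is an ordered pair of training patterns. Because the parents depend on disjoint inputs, we can choose a probe across which each parent changes by any selected one of its differences, or does not change. A comparator is given the following probes.

- One in which only the subject changes, by $d$. The targets are $0$ and $T$.
- For each reference, one in which only that parent changes, by $d_j$. The targets are $0$ and $-T_j$.
- One in which the subject changes by $n$ and every reference by its $n_j$. The targets are $0$ and $T_*$.

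The comparator has target zero on all other patterns. Across its probes, the residual (output minus target) changes by

$$\Delta_0=vd-T,\qquad \Delta_j=v_jd_j+T_j,\qquad \Delta_*=vn+\sum_jv_jn_j-T_* . \tag{5}$$

We now arrange that only these quantities matter. Each training pattern has an indicator input, equal to 1 on that pattern and 0 elsewhere. Each probe likewise has an indicator input, equal to 1 on its two patterns. A comparator has short-cut connections from the indicators of its own probes, and from the indicators of all patterns outside those probes.

These short-cut weights do not affect (5). With the other weights fixed, they correspond bijectively and affinely to the *free residuals*: the sum of the two residuals in each of the comparator's probes, and its residual on each other pattern. Since $\frac12(x^2+y^2)=\frac14(x-y)^2+\frac14(x+y)^2$, the comparator's error is

$$\tfrac14\Bigl(\Delta_0^2+\sum_j\Delta_j^2+\Delta_*^2\Bigr)+(\text{a positive definite form in the free residuals}). \tag{6}$$

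**Lemma 5** *(Comparison Lemma).* Suppose that all parents of a comparator are active. Put $\beta=T_*+\sum_jT_jr_j>0$ and $\gamma=1+\sum_jr_j^2$. Then

$$r\,(T+\Delta_0)=T_*+\Delta_*+\sum_jr_j\,(T_j-\Delta_j). \tag{7}$$

The minimum of the comparator's error over its own weights is

$$\frac{(Tr-\beta)^2}{4(\gamma+r^2)}. \tag{8}$$

With its bias held fixed, the minimizing weights depend analytically on the hidden weights. For fixed $\beta$ and $\gamma$, the value (8) decreases to zero as $r>0$ moves towards $\beta/T$ from either side.

*Proof.* Substituting $n=rd$ and $n_j=r_jd_j$ in (5) gives (7), which may be written

$$\Delta_*-r\Delta_0-\sum_jr_j\Delta_j=Tr-\beta .$$

Since $d$ and the $d_j$ are non-zero, the weights $v,v_j$ parameterize this hyperplane affinely. Its squared distance from the origin is $(Tr-\beta)^2/(\gamma+r^2)$, and its nearest point is analytic in the coefficients. Together with (6), this gives (8) and the analytic dependence.

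The derivative of (8) with respect to $r$ is

$$\frac{(Tr-\beta)(T\gamma+\beta r)}{2(\gamma+r^2)^2}.$$

For $r>0$, it has the sign of $Tr-\beta$. □

### 6.3 The Network

Fix $k\ge1$. The network $\mathcal N_k$ has signal inputs $J_A,J_B,J_0,J_1\in\{-1,0,1\}$ and $K\in\{0,1\}$.

The first hidden layer consists of ratio nodes $a_A$, $a_B$ and $a_1,\dots,a_{k+1}$. The nodes $a_A$ and $a_B$ read $J_A$ and $J_B$, and $a_i$ reads $J_{i\bmod2}$. The second hidden layer consists of window nodes $b_1,\dots,b_k$, where $b_i$ reads $a_i$ and $K$. Quotients carry the subscripts of their nodes.

The outputs are the following comparators, where $S=10^5$ and $1\le i\le k$.

| Output | Subject | $r$ | Reference quotients | $T$ | $T_j$ | $T_*$ | Equation $Tr=\beta$ |
|---|---|---|---|---|---|---|---|
| $G_1$ | $a_A$ | $s_A$ | none | $1$ | – | $20$ | $s_A=20$ |
| $G_2$ | $a_B$ | $s_B$ | $1/s_A$ | $S$ | $S$ | $0$ | $s_B=1/s_A$ |
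| $G_3$ | $a_1$ | $1/s_1$ | $s_A,\ s_B$ | $401S$ | $20S$ | $0$ | $s_1=\frac{401}{20(s_A+s_B)}$ |
| $M_i$ | $b_i$ | $\rho_i$ | none | $S$ | – | $3S$ | $\rho_i=3$ |
| $L_i$ | $a_{i+1}$ | $s_{i+1}$ | $\sigma_i$ | $11S$ | $S$ | $0$ | $s_{i+1}=\sigma_i/11$ |

In each row, the parents depend on disjoint signal inputs, as required. The signal values in the probes of $M_i$ depend only on the parity of $i$, so all $M_i$ of one parity share their probes. The same applies to the $L_i$.

Thus $2+3+4+2\cdot2+2\cdot3=19$ probes suffice. Each has its own two patterns, which the indicator inputs keep distinct. There are 38 patterns, 62 inputs, $2k+3$ hidden nodes, $2k+3$ outputs and $O(k)$ weights. The targets are integers bounded independently of $k$.

**Lemma 6** *(Descent Lemma).* From every point in the weight space of $\mathcal N_k$, there is a non-ascending trajectory to a point with $E=0$.

*Proof.* First move the short-cut weights of the comparators linearly until all free residuals vanish. In all later moves, adjust these weights to keep the free residuals zero. By (6), only the quantities (5) then contribute to $E$.

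Next make every hidden node active. The differences of an inactive node are all zero, so its weights into comparators can be moved to zero without changing $E$. An inactive ratio node also has constant output. Its weight into a window node, if any, can therefore be moved to zero while the bias of that window node compensates. Once all outgoing weights of an inactive node are zero, move its weight $u$ to 1.

Now move the weights of each comparator linearly to the minimizer of lemma 5. This is non-ascending, because the error is convex in those weights. Keep them at the minimizer from now on, so that $E$ is a sum of terms of the form (8).

Order the hidden nodes as

$$a_A,\ a_B,\ a_1,\ b_1,\ a_2,\ b_2,\ \dots,\ b_k,\ a_{k+1},$$

and use the coordinates of lemmas 3 and 4. Each node is the subject of exactly one comparator. In the corresponding term (8), the quotient $r$ depends only on that node's coordinates. The numbers $\beta$ and $\gamma$ depend only on the coordinates of earlier nodes.

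We remove the terms in reverse order. Suppose that the terms of all nodes after a given node are zero. Hold the earlier nodes fixed, and move the quotient $r$ of the given node monotonically to $\beta/T$. Lemmas 3 and 4 permit this move. By lemma 5, the node's term decreases to zero, and the earlier terms do not change.

During this move, keep the later terms at zero by treating their nodes in order. For a later window node, hold its coordinates fixed, which preserves $\rho=3$. For a later ratio node, hold $\xi$ fixed and set its quotient to the current value of its own $\beta/T$. That value is positive and analytic in the earlier coordinates, so lemma 3 supplies the required weights.

After $2k+3$ such stages, the error is zero. Every stage is an analytic path over a closed bounded interval. □

**Lemma 7** *(Growth Lemma).* At every point with $E<10^4$, all hidden nodes are active. If in addition $s_A=1$, then $s_i\ge3\operatorname{tow}(i)$ for $1\le i\le k+1$.

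*Proof.* By (6), each quantity in (5) has absolute value less than $200=\epsilon S$, where $\epsilon=0.002$. Every hidden node other than $a_A$ is the subject of a comparator with $T\ge S$, so its difference $d$ is non-zero. The node $a_A$ is a reference of $G_2$ with $T_j=S$, so it too is active.

Suppose that $s_A=1$. Applying (7) to $G_2$ and $G_3$ gives

$$s_B\le\frac{1+2\epsilon}{1-\epsilon}<1.01,\qquad \frac1{s_1}\le\frac{\epsilon+2.01\,(20+\epsilon)}{401-\epsilon}<\frac19 .$$

Hence $s_1>9>3\operatorname{tow}(1)$.

For $M_i$, equation (7) gives $\rho_i\ge(3-\epsilon)/(1+\epsilon)>e$. Lemma 4 then gives $\sigma_i\ge e^{s_i}>1$. For $L_i$, equation (7) gives

$$s_{i+1}\ge\frac{(1-\epsilon)\sigma_i-\epsilon}{11+\epsilon}\ge\frac{\sigma_i}{12}\ge\frac{e^{s_i}}{12}.$$

Since $e^{3t}/12\ge3e^t$ for $t\ge e$, the claim follows by induction. □

Large weights do not by themselves require many steps, because one segment can be arbitrarily long. The next lemma rules out that way of reaching them.

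**Lemma 8** *(Segment Lemma).* If $E<10^4$ throughout a straight segment, the values of $\ln|a_{k+1}^-|$ at its two ends differ by less than 1.

*Proof.* Parameterize the segment affinely by $t\in[0,1]$. Let $\alpha_t=|a_{k+1}^-|$, and let $v_t$ be the weight from $a_{k+1}$ to $L_k$. The bound $|\Delta_0|<200$ for $L_k$ gives

$$0.99\,T\le|v_t|\,\alpha_t\le1.01\,T,\qquad T=11S. \tag{9}$$

Neither $v_t$ nor the weight $u$ of $a_{k+1}$ can therefore change sign. Thus $|v_t|$ is affine in $t$, and $\ln\alpha_t$ is concave by lemma 3. At the midpoint,

$$1.01\,T\ \ge\ \frac{|v_0|+|v_1|}{2}\sqrt{\alpha_0\alpha_1}\ \ge\ 0.99\,T\cosh\Bigl(\tfrac12\ln\frac{\alpha_0}{\alpha_1}\Bigr).$$

The result follows because $\cosh\frac12>1.1$. □

### 6.4 Application

**Theorem 2.** There is an absolute constant $C$ such that, for every $k\ge1$, the network $\mathcal N_k$ has the following properties.

(i) It has no regional local minima. A non-ascending trajectory leads from every point to an exact solution.

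(ii) It has an exact solution with $\|\mathbf w\|\le C$.

(iii) There is a non-empty open set of starting points, all with $\|\mathbf w\|\le C$ and $E<100$, from which every trajectory that keeps $E<10^4$ and ends with $E<45$ has reach at least $\operatorname{tow}(k+1)$. If such a trajectory is polygonal, it has at least $\operatorname{tow}(k)$ segments.

*Proof.* Part (i) is lemma 6.

For the other parts, give each of $a_1,\dots,a_{k+1}$ the weights $\theta=0$ and $u=\ln9$. Then $a_i^-=a_i^+=\frac25$ and $s_i=1$. Give each window node coordinates with

$$\cosh(u/2)=2,\qquad x_{-1}=0,\qquad \cosh x_0=7 .$$

Then $x_1=2x_0$, so $\cosh x_1=97$. By (4), the differences of the node are proportional to $\frac13,\frac19,\frac1{99}$. Hence $\rho_i=3$ and $\sigma_i=11$, and the equations of all $M_i$ and $L_i$ hold.

Choose $a_A$ and $a_B$ so that $(s_A,s_B)$ is either $(20,\frac1{20})$ or $(\frac1{20},20)$. Both choices satisfy the equations of $G_2$ and $G_3$. Give each comparator zero bias and its minimizing weights. The resulting weights belong to a finite set that does not depend on $k$.

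The first choice also satisfies the equation of $G_1$, which proves (ii). For the second choice, (8) gives $E=399^2/1604<100$. Take a small open neighbourhood of this second point on which

$$E<100,\qquad s_A<1,\qquad |a_{k+1}^-|>\tfrac13 .$$

Consider a trajectory as in (iii), starting in this neighbourhood. By lemma 7, all nodes remain active, so $s_A$ varies continuously. Whenever $s_A\le1$, the error of $G_1$ alone is at least $19^2/8>45$, by (8). The trajectory therefore ends with $s_A>1$, and contains a point at which $s_A=1$.

At that point, lemmas 3 and 7 give

$$|a_{k+1}^-|<\frac1{3\operatorname{tow}(k+1)} .$$

The bound (9) holds wherever $E<10^4$. It shows that the weight from $a_{k+1}$ to $L_k$ exceeds $\operatorname{tow}(k+1)$ in absolute value.

Between the start and this point, $\ln|a_{k+1}^-|$ falls by more than $\ln\operatorname{tow}(k+1)=\operatorname{tow}(k)$. By lemma 8, a polygonal trajectory needs at least that many segments. □

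Hamey warned that regularizers may introduce local minima, and Mehta, Zhao, Bernal, and Wales (2018) found such minima numerically for regularized XOR networks. In $\mathcal N_k$, this happens over an enormous range of coefficients.

**Corollary.** There is an absolute constant $c>0$ with the following property. If $k\ge2$ and $1/\operatorname{tow}(k)\le\lambda\le c/k$, then $E_\lambda=E+\lambda|\mathbf w|^2$ has a finite regional minimum of value at least 45, while its global minimum is at most 1.

*Proof.* There are $O(k)$ weights, so $c$ can be chosen to make the penalty at most 1 whenever $\|\mathbf w\|\le C$. Theorem 2(ii) then bounds the global minimum.

Let $\Gamma$ be the component of the open set $\{E_\lambda<101\}$ that contains a chosen starting point from theorem 2(iii). On $\Gamma$,

$$\|\mathbf w\|^2<101\operatorname{tow}(k)<\operatorname{tow}(k+1)^2 .$$

Any two points of $\Gamma$ are joined by a trajectory within it. Theorem 2(iii) therefore gives $E\ge45$ throughout $\Gamma$. This set is bounded and $E_\lambda=101$ on its boundary, so $E_\lambda$ attains a minimum in $\Gamma$. No non-ascending trajectory can leave $\Gamma$. □

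### 6.5 Networks with One Hidden Layer

We finally show that theorem 2(iii) has no analogue with one hidden layer. We use the following consequence of theorem 1 of Basu and Roy (2010).

> Let a polynomial in $m$ variables have degree $d\ge2$ and integer coefficients of at most $\tau$ bits. Every bounded connected component of its real zero set lies in a ball about the origin of radius $2^{\tau d^{O(m)}}$.

The argument below applies the standard critical point method. Related bounds for general semi-algebraic sets are given by Basu and Vorobjov (2007).

**Theorem 3.** Consider a network with one logistic hidden layer, linear outputs and $W$ weights, counting biases. Its connections may be sparse and may include short-cuts. Suppose that there are $N$ patterns, with integer inputs and targets of absolute value at most $M$. Let $\eta$ be a positive integer, let $R\ge1$, and put $D=\max(2,N,M,W,\eta)$.

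Suppose that two points with $\|\mathbf w\|\le R$ and $E\le\eta-1$ are joined by a trajectory on which $E<\eta$. Then they are joined by a polygonal trajectory on which $E<\eta$, whose reach and number of segments are at most $\exp(R\,D^{O(W)})$. The implied constant is absolute.

*Proof.* Put $X_i=e^{w_i}$ for each weight or bias of a hidden node, and $X_i=w_i$ for the other weights. On each pattern, each hidden output has the form $\mu/(\mu+\nu)$, where $\mu$ and $\nu$ are monomials of degree at most $MW$. Let $\Pi$ be the product of all these denominators, and put

$$P(X)=2(\eta-E)\,\Pi^2\prod_{\text{hidden }i}X_i .$$

This is an integer polynomial whose degree and coefficient lengths are $D^{O(1)}$.

The set $Z=\{(X,t):tP(X)=1\}$ is a closed smooth hypersurface. The given trajectory lifts to $Z$ by $t=1/P(X)$. On the component containing this lift, no factor of $P$ vanishes. All hidden $X_i$ are therefore positive there, and $E<\eta$. The lifted end points have norm at most $\exp(R\,D^{O(1)})$, because $\eta-E\ge1$ at those points.

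Consider $q=|X|^2+t^2$ on $Z$. Its critical points are defined by $tP=1$ and the vanishing of the $2\times2$ minors formed from $\nabla q$ and $\nabla(tP)$. Taking a sum of squares expresses them as the zeros of one integer polynomial, again of degree and coefficient length $D^{O(1)}$.

By the semi-algebraic Sard theorem, $q$ has finitely many critical values on $Z$, so this zero set is bounded. The quoted result places it within radius $\exp(D^{O(W)})$. Choose $B=\exp(R\,D^{O(W)})$ larger than this radius and than the norms of the lifted end points.

The function $q$ is proper on $Z$ and has no critical value at or above $B^2$. Flowing down its gradient therefore retracts $Z$ continuously onto $Z\cap\{q\le B^2\}$. The image of the lifted trajectory is a continuous path with the same end points, on which $|X_i|\le B$ and $P\ge1/B$.

Each factor of $P$ is at most $B^{D^{O(1)}}$ on this path, so each is also at least $B^{-D^{O(1)}}$. Returning to the weights, we obtain a path on which

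$$\|\mathbf w\|\le B_1,\qquad E\le\eta-1/B_1,\qquad\text{where } B_1=\exp(R\,D^{O(W)}).$$

On $\|\mathbf w\|\le2B_1$, the gradient of $E$ has norm at most $(DB_1)^{O(1)}$. Divide this region into closed cubes of side $(DB_1)^{-O(1)}$, small enough that $E<\eta$ on every cube meeting the path. Among those cubes there is a chain without repetitions, in which consecutive cubes intersect, leading from one end point to the other. One segment in each cube gives the required trajectory. The number of cubes is at most $(DB_1)^{O(W)}=\exp(R\,D^{O(W)})$. □

## 7 Discussion

Regional minima do not distinguish the XOR network with two hidden nodes from the network with three, since neither has any. The number of segments does. With three hidden nodes, a spare node allows a solution in three straight moves. With two, the weights must follow a curved plateau, and the permitted deviation shrinks as the confused patterns saturate. Theorem 1 shows that better search directions cannot remove this cost while the steps stay below the starting error.

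Theorem 2 limits what can be inferred from the existence of finite escape trajectories. Even with bounded data, a bounded starting point and a bounded solution, no elementary function of the network size controls the weights that such a trajectory must meet. For large $k$, those weights exceed the range of any ordinary number format. Within that range, the starting points lie in a regional minimum. The corollary shows that slight weight decay has the same effect.

The two measures respond differently to the transformations of weight space proposed by Hamey. A non-linear transformation changes which trajectories are straight, so it may reduce the number of steps. It leaves the set of continuous non-ascending paths unchanged. The original weights of $\mathcal N_k$ must still become as large as theorem 2 requires, whatever coordinates the algorithm uses.

The results have several limits. The starting points are specially chosen, and we make no claim about the probability of reaching them from random initial weights. An algorithm that jumps across a sufficiently high ridge is not covered. The networks $\mathcal N_k$ rely on sparse connections, short-cuts and many outputs, and we do not know whether theorem 2 holds for fully connected networks with one output. Finally, the upper bounds in theorems 1 and 3 give trajectories that stay below an error level. We have not shown that these can be made non-ascending at the same cost.

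## 8 Conclusion

We have shown that escape trajectories can be very expensive on error surfaces without regional local minima. For the XOR network with two hidden nodes, passing below a plateau from explicit points with weights at most $R$, without exceeding the starting error, takes $\Theta(e^{R/4})$ straight segments. For a family of sparse networks with two hidden layers, both the number of segments and the intermediate weights must grow as a tower whose height is proportional to the number of weights, although the starting points and solutions stay bounded. For trajectories below a fixed error level, one hidden layer with linear outputs and integer data permits at most doubly exponential growth. The exact growth in that case, and the effect of full connectivity, remain open.
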